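\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib,hyperref}

\newcommand\E{\mathbf{E}}
\newcommand\U{\mathcal{U}}
\newcommand\bbP{\mathbb{P}}
\newcommand\bbR{\mathbb{R}}
\newcommand\Bin{\mathrm{Bin}}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem-non}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Exact Conditions for Probability Ranking with\\ Non-Decomposable Performance Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the expected value of a binary classification metric on $n$ test instances is maximized by thresholding the conditional probability of the positive class. Natarajan, Koyejo, Ravikumar and Dhillon proved this probability ranking principle (PRP) for metrics that increase with the number of true positives. We replace their hypothesis by a strictly weaker one, which is necessary and sufficient for the PRP to hold under every cost on the number of predicted positives. It involves only probability vectors with values in $\{0,t,1\}$ and can be checked in polynomial time. If robustness to costs is not required, deciding the PRP for a tabulated metric is coNP-hard. We nevertheless prove it at every $n$ for a large class of non-monotonic metrics, including mutual information, chi-square, impurity gains and the Rand index. Finally, we compute exactly optimal predictions in $O(n\log^2 n)$ arithmetic operations for $F_\beta$, Jaccard and many other metrics, improving on quadratic and cubic algorithms.
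\end{abstract}

\section{Introduction}

A non-decomposable metric, such as $F_\beta$, Jaccard or mutual information, scores a vector of predictions as a whole. The value of labeling one instance positive therefore depends on how the others are labeled. In decision-theoretic analysis (DTA) the goal is to maximize the expected score on a test set of size $n$, and there are $2^n$ candidate predictions. The \emph{probability ranking principle} (PRP) of \citet{lewis1995} says that $n+1$ of them suffice: sort the instances by their probability of being positive, and select an initial segment.

\citet{natarajan2015,natarajan2016} proved the PRP for every \emph{TP monotonic} metric, that is, every metric that increases with the true positives when the numbers of predicted and actual positives are fixed. To our knowledge this is still the most general criterion for independent labels. They observed that it is not necessary, because metrics that ignore the true positives also satisfy the PRP. This leaves open what the exact condition is, and what happens for metrics that sometimes \emph{decrease} with the true positives.

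In this paper we prove three main results. First, we characterize the metrics that satisfy the PRP whatever cost is attached to the number of predicted positives (Theorem~\ref{thm:main1}). TP monotonicity is unaffected by such costs, and our condition is the weakest sufficient condition with that property. Second, we prove the PRP for mutual information, chi-square, impurity gains, the Rand index and related metrics, which lie outside even this larger class (Theorem~\ref{thm:main2}). Third, we show that the property behind each of these results is decidable in polynomial time, whereas deciding the unrestricted PRP is coNP-hard (Theorem~\ref{thm:main3}). So, unless $\mathrm{P}=\mathrm{NP}$, no efficiently checkable condition captures the unrestricted PRP.

Once the PRP holds, it remains to choose among $n+1$ thresholds. The exact algorithms of \citet{natarajan2015} take $O(n^3)$ operations in general and $O(n^2)$ for a subfamily containing $F_\beta$ and Jaccard. We give an exact $O(n\log^2 n)$ algorithm for a considerably larger subfamily.

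\paragraph{Related Work:}
Threshold classifiers for metrics of the population confusion matrix were studied by \citet{koyejo2014} and \citet{narasimhan2014}, and \citet{dembczynski2017} related that setting to DTA for large $n$. Within DTA, \citet{ye2012} gave the quadratic algorithm for $F_\beta$, and \citet{dai2023} developed ranking rules for Dice and IoU in segmentation. The near-linear algorithms of \citet{dai2023} and \citet{wang2025} optimize approximations of the utility. Dependent labels are treated for particular metrics by \citet{waegeman2014} and \citet{wang2026}.

When an impurity or mutual information is evaluated on a \emph{fixed} joint distribution, the optimality of threshold splits is classical \citep{breiman1984,kurkoski2014}. Theorem~\ref{thm:main2} concerns the expectation of the metric over a random confusion matrix. Its exchange argument is in the tradition of work on consecutive partitions and optimal assembly \citep{chakravarty1985,hwang1994}. Vectors with values in $\{0,t,1\}$ appear in the extremal theorem of \citet{hoeffding1956} for a single Bernoulli sum with given mean. The root perturbation in Theorem~\ref{thm:main3}(a) is adapted from \citet{riener2022}. Our algorithm applies transposed polynomial multiplication \citep{bostan2003} on a product tree; \citet{tarlow2012} use similar trees for inference with cardinality potentials.

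\section{Preliminaries}

Fix test instances $x_1,\dots,x_n$. Given the instances, the labels $Y_i\in\{0,1\}$ are independent with $\eta_i=\bbP(Y_i=1\mid x_i)$. We identify a prediction with its set $S\subseteq[n]$ of predicted positives, call $k=|S|$ its \emph{budget}, and write $Y(S)=\sum_{i\in S}Y_i$.

A metric $\Psi$ is a real function of the confusion matrix. Following \citet{natarajan2015}, we write it as $\Phi(u,v,p)$, where $u,v,p$ are the fractions of true positives, predicted positives and actual positives. Its \emph{table} at size $n$ is
\[
\psi_k(a,b)=\Phi\Big(\frac an,\frac kn,\frac{a+b}n\Big),\qquad 0\le a\le k,\quad 0\le b\le n-k,
\]
where $a$ counts true positives and $b$ false negatives. All entries are finite, so expressions $0/0$ are assigned a value by convention. The DTA utility is
\[
\U(S;\eta)=\E\,\psi_{|S|}\big(Y(S),Y(S^c)\big).
\]
It is \emph{multi-affine} in $\eta$, meaning affine in each coordinate separately.

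We call $S$ a \emph{top set} if $\eta_i\ge\eta_j$ for all $i\in S$ and $j\notin S$, and a \emph{bottom set} if $S^c$ is a top set. Top sets of the same size have the same utility, and so do bottom sets.

\begin{definition}[Probability Ranking Principle]
Fix $n$. The metric $\Psi$ satisfies
\begin{enumerate}
\item the \emph{PRP} if, for every $\eta\in[0,1]^n$, some maximizer of $\U(\cdot;\eta)$ is a top set;
\item the \emph{PRP at budget $k$} if, for every $\eta$, some maximizer among sets of size $k$ is a top set;
\item the \emph{two-sided PRP at budget $k$} if, for every $\eta$, some maximizer among sets of size $k$ is a top set or a bottom set.
\end{enumerate}
The \emph{strict} versions replace ``some maximizer'' by ``every maximizer''.
\end{definition}

For $0\le a<k$ and $0\le b<n-k$, define the \emph{gain}
\[
d_k(a,b)=\psi_k(a+1,b)-\psi_k(a,b+1).
\]
At size $n$, TP monotonicity says that all gains are positive.

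\begin{theorem-non}[\citealp{natarajan2015}]
A TP monotonic metric satisfies the strict PRP.
\end{theorem-non}

Their proof rests on an exchange identity that we also use. If $|S|=k$, $i\in S$ and $j\notin S$, then
\begin{equation}\label{eq:swap}
\U(S-i+j;\eta)-\U(S;\eta)=(\eta_j-\eta_i)\;\E\,d_k\big(Y(S-i),Y(S^c-j)\big).
\end{equation}
Indeed, the exchange changes the score by $d_k$ if $(Y_i,Y_j)=(0,1)$, by $-d_k$ if $(Y_i,Y_j)=(1,0)$, and by zero otherwise.

\section{Characterizing PRP for General Performance Metrics}

We begin with a small family of test problems. Suppose that $n_1$ instances have probability $1$, that $n_0$ have probability $0$, and that the rest share a probability $t$. Consider a prediction of size $k$ that omits $i$ of the sure positives and includes $l$ of the sure negatives. It includes $j=k-n_1+i-l$ of the remaining instances and omits $j'=n-k-n_0+l-i$ of them.

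\begin{definition}[Test polynomials]
A \emph{type} is an integer tuple $\tau=(k,n_1,n_0,i,l)$ with $0\le i\le n_1\le k$, $0\le l\le n_0\le n-k$ and $j,j'\ge0$. With independent binomial variables, put
\[
H_\tau(t)=\E\,\psi_k\big(n_1-i+\Bin(j,t),\ i+\Bin(j',t)\big),\qquad
D_\tau=H_{(k,n_1,n_0,0,0)}-H_\tau .
\]
\end{definition}

There are $O(n^5)$ types, and each $D_\tau$ is a polynomial of degree at most $n$ in one variable. The next theorem shows that these tests detect every failure of ranking at a fixed budget. It is proved in Appendix~\ref{app:main1}.

\begin{theorem}[Main Result 1]\label{thm:main1}
For any metric $\Psi$ and any $n$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Psi+c(v)$ satisfies the PRP for every function $c$.
\item[(b)] $\Psi$ satisfies the PRP at every budget.
\item[(c)] Statement (b) holds when $\eta$ is restricted to $\bigcup_{t\in[0,1]}\{0,t,1\}^n$.
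\item[(d)] $D_\tau(t)\ge0$ for every type $\tau$ and every $t\in[0,1]$.
\end{enumerate}
The strict versions of (a)--(c) are equivalent to (d) together with the requirement that $D_\tau(t)>0$ whenever $i(1-t)+lt>0$. Given a rational table, both versions are decidable in polynomial time.
\end{theorem}

Taking $c=0$ shows that (d) is sufficient for the PRP. Conversely, consider any sufficient condition that depends only on the gains, as TP monotonicity does. Adding $c(v)$ leaves the gains unchanged, so that condition implies (a), and hence (d). Averaging (b) also gives a statement for dependent labels.

\begin{corollary}
Suppose that (d) holds and that the law of the labels is a mixture of product laws, each with $\eta_1\ge\dots\ge\eta_n$. Then $\{1,\dots,k\}$ is optimal at budget $k$, for every $k$.
\end{corollary}

Theorem~\ref{thm:main1} is a strict improvement even for polynomial metrics and the strict PRP, as the following example shows (Appendix~\ref{app:example}).

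\begin{proposition}\label{prop:example}
The metric $\Phi=(u-vp)+3(u-vp)^2$ satisfies the strict PRP at every budget, for every $n$. It is strictly decreasing in $u$ on the nonempty region $u-vp<-1/6$.
\end{proposition}

In this example monotonicity fails only below the chance level $u=vp$. For continuous metrics this is forced, and the condition for large $n$ has a closed form. Let
\[
R_n=\sup_{\eta,k}\Big[\max_{|S|=k}\U(S;\eta)-\U(T_k;\eta)\Big],
\]
where $T_k$ is a top set of size $k$. Statement (b) says that $R_n=0$.

\begin{proposition}\label{prop:limit}
Let $\Phi$ be continuous on the compact set of feasible triples $(u,v,p)$, and put $\rho(v)=\min(v,1-v)/\max(v,1-v)$. Then $R_n\to0$ if and only if, for all $v,p\in(0,1)$,
\begin{enumerate}
\item[(i)] $\Phi(\cdot,v,p)$ is nondecreasing on $[vp,\min(v,p)]$, and
\item[(ii)] $\Phi(vp-x,v,p)\le\Phi(vp+\rho(v)x,v,p)$ for $0\le x\le\min\{vp,(1-v)(1-p)\}$.
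\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:limit}.

\subsection{Non-Monotonic Metrics}

Mutual information does not satisfy the PRP at every budget: for $\eta=(1,1,0)$ the best singleton is $\{3\}$. However, it is \emph{flip invariant}, meaning that $S$ and $S^c$ always receive the same score, and the complement of $\{3\}$ is a top set. The following condition makes this argument work for every $\eta$.

\begin{definition}[Gain Monotonicity]
$\Psi$ is \emph{gain monotonic at budget $k$} if there are $\lambda,\mu>0$ such that
\begin{equation}\label{eq:gain}
d_k(a+1,b)\ge\lambda\,d_k(a,b),\qquad d_k(a,b)\ge\mu\,d_k(a,b+1),
\end{equation}
each inequality being required whenever its two sides are defined.
\end{definition}

For $\lambda=\mu=1$, this says that ordering one pair correctly is worth more when the other predictions are more accurate. The gains may have either sign. Every TP monotonic metric satisfies \eqref{eq:gain} with small enough $\lambda$ and $\mu$.

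\begin{theorem}[Main Result 2]\label{thm:main2}
If $\Psi$ is gain monotonic at budget $k$, then it satisfies the two-sided PRP at budget $k$, strictly so if the inequalities \eqref{eq:gain} are strict. If $\Psi$ is flip invariant and gain monotonic at every budget, then it satisfies the PRP.
\end{theorem}

The proof is in Appendix~\ref{app:main2}. One cannot ask for the strict PRP in the last statement, since the complement of a maximizer is again a maximizer.

\subsection{Complexity of Deciding PRP}

A \emph{rank rule} selects a top set, or a bottom set, of a prescribed size. A list of rank rules \emph{covers} budget $k$ if, for every $\eta$ and every $S$ of size $k$, some rule in the list has utility at least $\U(S;\eta)$. The PRP at a budget is a covering statement with one rule, and the two-sided PRP is one with two rules. The unrestricted PRP says that the $n+1$ top rules cover every budget. The next theorem is proved in Appendix~\ref{app:main3}.

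\begin{theorem}[Main Result 3]\label{thm:main3}
\leavevmode
\begin{enumerate}
\item[(a)] A list of $r$ rank rules covers budget $k$ if and only if it does so for all $\eta$ with at most $2r^2+3r$ distinct values in $(0,1)$. For fixed $r$, this is decidable in polynomial time from a rational table. In particular, so is the two-sided PRP.
\item[(b)] Given $n$ and an integer table, deciding the PRP is coNP-hard, and so is deciding the strict PRP. This holds even for tables that are TP monotonic at all budgets but one.
\end{enumerate}
\end{theorem}

\subsection{Recovered and New Results}

\paragraph{The Fractional-Linear Family:}
Let $n\ge2$ and
\[
\Phi=\frac{c_0+c_1u+c_2v+c_3p}{q_0+q_1u+q_2v+q_3p},\qquad
\Delta(v,p)=c_1(q_0+q_2v+q_3p)-q_1(c_0+c_2v+c_3p),
\]
where the denominator is positive at all feasible triples with $v,p\in(0,1)$.

\begin{proposition}
This metric satisfies the PRP at every budget if and only if $\Delta\ge0$ at the four points of $\{1/n,1-1/n\}^2$. The strict version holds if and only if $\Delta>0$ at these points.
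\end{proposition}
\begin{proof}
The gain $d_k(a,b)$ has the sign of $\Delta(k/n,(a+b+1)/n)$. Since $\Delta$ is affine, sufficiency follows from \eqref{eq:swap}. For necessity, let $k,m\in\{1,n-1\}$ and let $\eta\in\{0,1\}^n$ have $m$ ones. Sets of size $k$ that are not top sets exist, and they have fewer true positives than a top set. They beat it if $\Delta(k/n,m/n)<0$ and tie with it if $\Delta(k/n,m/n)=0$.
\end{proof}

This also corrects the criterion $c_1>q_1$ given for TP monotonicity by \citet{natarajan2015}. The metric $(3+2u)/(1+u)$ meets that criterion but decreases in $u$.

\paragraph{Association and Clustering Metrics:}
Gain monotonicity follows from several common forms of convexity.

\begin{proposition}\label{prop:convex}
Write $m=a+b$. Suppose that, for $0<m<n$,
\[
\psi_k(a,b)=f_1(a)+f_2(b)+f_3(a-b)+m\,g_1\Big(\frac am\Big)+(n-m)\,g_2\Big(\frac{n-k-b}{n-m}\Big)+h(m),
\]
where $f_1,f_2,f_3,g_1,g_2$ are convex, $h$ is arbitrary, and all may depend on $k$ and $n$. Then \eqref{eq:gain} holds with $\lambda=\mu=1$.
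\end{proposition}

\begin{corollary}\label{cor:table}
Every metric in Table~\ref{tab:new} satisfies the PRP for every $n$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:convex}. None of these metrics is TP monotonic, because flip invariance gives $\Phi(0,\frac12,\frac12)=\Phi(\frac12,\frac12,\frac12)$.

\begin{table}[t]
\caption{Non-monotonic metrics that satisfy the PRP. Here $C_{sy}$ is the fraction of instances with prediction $s$ and label $y$, with marginals $v_s$ and $p_y$. Terms of weight zero are omitted. The binary entropy is $\mathsf H$, and $e=k-a+b$ is the number of errors.}
\label{tab:new}
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|}\hline
\textsc{Metric}&\textsc{Definition}\\\hline
$f$-information, $f:[0,\infty)\to\bbR$ convex&$I_f=\sum_{s,y}v_sp_y\,f\big(C_{sy}/(v_sp_y)\big)$\\
Mutual information $I$&$I_f$ with $f(z)=z\log z$\\
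$\chi^2/n$ (squared Matthews correlation)&$I_f$ with $f(z)=(z-1)^2$\\
Gain ratio&$I/\mathsf H(v)$, and $0$ if $v\in\{0,1\}$\\
Negative variation of information&$2I-\mathsf H(v)-\mathsf H(p)$\\
Impurity gain, $\iota$ concave (e.g.\ Gini)&$\iota(p)-v\,\iota\big(\frac uv\big)-(1-v)\,\iota\big(\frac{p-u}{1-v}\big)$\\
Rand index ($n\ge2$)&$1-e(n-e)/\binom n2$\\
Clustering accuracy&$\max(e,n-e)/n$\\\hline
\end{tabular}
\end{center}
\end{table}

\section{Algorithms}

Sort the instances so that $\eta_1\ge\dots\ge\eta_n$. Under the PRP it suffices to compute $\U([k];\eta)$ for $k=0,\dots,n$. We do so in nearly linear time for metrics that are sums of a fixed number of terms
\begin{equation}\label{eq:ridge}
c(k)\,a^rb^s\,h(\alpha a+\beta b+\gamma k).
\end{equation}
The integers $r,s\ge0$ and $\alpha,\beta,\gamma$ do not depend on $n$. The functions $c$ and $h$ are arbitrary, may depend on $n$, and are evaluated at unit cost.

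This family contains every fractional-linear metric with fixed rational $q_1,q_2,q_3$, including Jaccard and $F_\beta$ with rational $\beta^2$. Taking $h$ to be a function of $a+b$ gives the AM, G-TP/PR and Q-Mean metrics listed by \citet{natarajan2015}, as well as the Matthews correlation, $\chi^2$ and Gini gain. The Rand index and clustering accuracy are functions of $k-a+b$. Mutual information is a sum of functions of the individual cells and marginals of the confusion matrix, so it belongs to the family too.

\begin{theorem}\label{thm:algo}
For such a metric, the $n+1$ values $\U([k];\eta)$ can be computed exactly in $O(n\log^2n)$ arithmetic operations. If the PRP holds, this yields an optimal prediction.
\end{theorem}

We treat one term \eqref{eq:ridge} at a time. Let $w=|\alpha|+|\beta|+|\gamma|$. Over the ring $\mathcal R=\bbR[\varepsilon,\delta]/(\varepsilon^{r+1},\delta^{s+1})$, define
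\[
P_i(z)=z^{w+\gamma}\big(1-\eta_i+\eta_i\exp(\varepsilon)z^\alpha\big),\qquad
Q_i(z)=z^{w}\big(1-\eta_i+\eta_i\exp(\delta)z^\beta\big).
\]
These are polynomials in $z$ of degree at most $2w$. Set $h=0$ wherever it is undefined. Algorithm~\ref{alg:fast} computes the contribution of the term, and Appendix~\ref{app:algo} proves its correctness and running time.

\begin{algorithm}[t]
\caption{Expectations of a term \eqref{eq:ridge} for all top sets}
\label{alg:fast}
\begin{algorithmic}[1]
\STATE Build a balanced binary tree of intervals $J\subseteq[n]$ with singleton leaves.
\STATE From the leaves upward, compute $P_J=\prod_{i\in J}P_i$ and $Q_J=\prod_{i\in J}Q_i$.
\STATE Set $L_{[n]}[j]\leftarrow h(j-wn)$ for $0\le j\le2wn$.
\FOR{each node $J$, from the root downward, with left child $J'$ and right child $J''$}
\STATE $L_{J'}[j]\leftarrow\sum_lQ_{J''}[l]\,L_J[j+l]$ for $0\le j\le2w|J'|$.
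\STATE $L_{J''}[j]\leftarrow\sum_lP_{J'}[l]\,L_J[j+l]$ for $0\le j\le2w|J''|$.
\ENDFOR
\STATE Set $V_0\leftarrow\sum_lQ_1[l]L_{\{1\}}[l]$, and $V_k\leftarrow\sum_lP_k[l]L_{\{k\}}[l]$ for $k\in[n]$.
\STATE For each $k$, return $c(k)\,r!\,s!$ times the coefficient of $\varepsilon^r\delta^s$ in $V_k$.
\end{algorithmic}
\end{algorithm}

\paragraph{Consistency:}
For a bounded metric and fixed $n$, \citet{natarajan2015} show that maximizing the utility under a consistent estimate of $\eta$ has regret tending to zero in probability. Under the PRP our algorithm returns such a maximizer, so it has the same guarantee.

\section{Conclusions and Future Work}

Probability vectors with three values determine whether ranking is optimal at every budget. This gives the exact condition to replace TP monotonicity. Gain monotonicity extends the PRP to the usual measures of association, and for many metrics the best threshold can be found in nearly linear time.

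For the unrestricted PRP we have proved sufficient conditions and a hardness result, not a characterization. The hardness concerns arbitrary tables at a given $n$, so exact criteria may still exist for structured families. We do not know whether the adjusted Rand index satisfies the PRP, or whether G-Mean and H-Mean admit exact near-linear algorithms. Our running time counts arithmetic operations, and we have not evaluated a floating-point implementation.

\appendix
\section{Proofs of the Ranking Results}

The two polynomial-time claims use the following theorem \citep{renegar1992}. For a fixed number of real variables, solvability of a system of weak and strict polynomial inequalities with rational coefficients is decidable in time polynomial in the number of inequalities, their degrees and the bit length of their coefficients.

\subsection{Proof of Theorem~\ref{thm:main1}}\label{app:main1}

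We prove the ordinary and strict versions together.

\emph{(a)$\Leftrightarrow$(b).} Adding $c(v)$ does not change comparisons within a budget, and a global maximizer is a maximizer within its own budget. So (b) implies (a). Conversely, let $c(k/n)$ exceed the difference between the largest and smallest table entries, and let $c=0$ elsewhere. The global maximizers for $\Psi+c$ are then exactly the maximizers for $\Psi$ at budget $k$.

\emph{(b)$\Rightarrow$(c)} is immediate.

\emph{(c)$\Rightarrow$(d).} Given $\tau$ and $t$, mark $n_1$ instances with $1$, mark $n_0$ with $0$, and mark the rest with $*$. Give them probabilities $1$, $0$ and $t$ respectively. Let $T$ and $S$ be sets of types $(k,n_1,n_0,0,0)$ and $\tau$. Then $T$ is a top set and $\U(T)-\U(S)=D_\tau(t)$, so $D_\tau(t)\ge0$. Moreover,
\begin{equation}\label{eq:nontop}
S\text{ is not a top set}\iff i(1-t)+lt>0 .
\end{equation}
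This is because the top sets of size $k$ are exactly the sets of that size with the largest sum of probabilities, and the sums over $T$ and $S$ differ by $i(1-t)+lt$. This gives the strict version as well.

\emph{(d)$\Rightarrow$(b).} Let $\eta$ be arbitrary and $0<k<n$; the other budgets are trivial. Let $|S|=k$, and let $T$ be a top set of size $k$. Choose $t$ with $\eta_h\ge t$ for $h\in T$ and $\eta_h\le t$ for $h\notin T$. Mark the instances independently at random:
\begin{itemize}
\item $h\in T$ is marked $1$ with probability $(\eta_h-t)/(1-t)$, and $*$ otherwise;
\item $h\notin T$ is marked $0$ with probability $(t-\eta_h)/t$, and $*$ otherwise.
\end{itemize}
Here $0/0=0$. Let $\eta'\in\{0,t,1\}^n$ be the resulting probability vector. Its coordinates are independent and $\E\eta'=\eta$.

In every outcome, $T$ contains all instances marked $1$ and none marked $0$. Hence $n_1\le k$ and $n_0\le n-k$, the set $T$ has type $(k,n_1,n_0,0,0)$, and $S$ has some type $\tau=(k,n_1,n_0,i,l)$. By multi-affinity,
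\[
\U(T;\eta)-\U(S;\eta)=\E\big[\U(T;\eta')-\U(S;\eta')\big]=\E\,D_\tau(t)\ge0 .
\]
If $S$ is not a top set for $\eta$, then
\[
\E[i(1-t)+lt]=\sum_{h\in T}\eta_h-\sum_{h\in S}\eta_h>0 .
\]
Under the strict version of (d), it follows that $D_\tau(t)>0$ with positive probability. Thus $S$ is strictly worse than $T$.

Finally, each version of (d) consists of $O(n^5)$ univariate sign conditions. Their polynomials have degree at most $n$ and can be computed from the table in polynomial time. \qed

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}

Let $0<k<n$, $v=k/n$ and $\bar p=\frac1n\sum_i\eta_i$. For any set $S$, put $\kappa_S=\frac1n\sum_{i\in S}(\eta_i-\bar p)$. If $|S|=k$ and $T$ is a top set of size $k$, we claim that
\begin{equation}\label{eq:reflect}
\kappa_T\ge\kappa_S\qquad\text{and}\qquad\kappa_T\ge-\rho(v)\,\kappa_S .
\end{equation}
The first inequality is clear, and it is strict unless $S$ is a top set. For the second, let $g(j)$ be the value of $\kappa$ on a top set of size $j$. The sequence $g$ is concave with $g(0)=g(n)=0$. Therefore $g(k)\ge\rho(v)g(n-k)$, and $g(n-k)\ge\kappa_{S^c}=-\kappa_S$.

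Now put $w=\min(v,1-v)\ge1/n$, and let $s_i$ be the indicator of $i\in S$. The random value of $u-vp$ for $S$ is $\frac1n\sum_i(s_i-v)Y_i$. Its mean is $\kappa_S\ge-w(1-w)$, and its variance is
\[
\sigma_S^2=\frac1{n^2}\sum_i\big(v^2+(1-2v)s_i\big)\eta_i(1-\eta_i).
\]
Thus $\U(S)=\kappa_S+3\kappa_S^2+3\sigma_S^2$. By \eqref{eq:reflect},
\[
\kappa_T+\kappa_S\ge(1-\rho(v))\kappa_S\ge-w(1-2w).
\]
Pair the elements of $T\setminus S$ with those of $S\setminus T$. In each pair the element of $T$ has the larger probability, and $z(1-z)$ is $1$-Lipschitz on $[0,1]$. Hence
\[
|\sigma_T^2-\sigma_S^2|\le\frac{1-2w}{n}(\kappa_T-\kappa_S)\le w(1-2w)(\kappa_T-\kappa_S).
\]
Since $w(1-2w)\le1/8$, we obtain
\[
\U(T)-\U(S)\ge(\kappa_T-\kappa_S)\big(1-6w(1-2w)\big)\ge\tfrac14(\kappa_T-\kappa_S).
\]
This is the strict PRP at budget $k$. The last assertion follows from $\partial_u\Phi=1+6(u-vp)$. For instance, at $n=12$ we have $\psi_6(0,6)=-\frac1{16}>-\frac1{12}=\psi_6(1,5)$. \qed

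\subsection{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

We keep the notation of Appendix~\ref{app:example}. The fractions of true and actual positives have variance at most $1/(4n)$. By Chebyshev's inequality and uniform continuity,
\begin{equation}\label{eq:lln}
\U(S;\eta)=\Phi(v\bar p+\kappa_S,v,\bar p)+o(1),\qquad\text{uniformly in }S\text{ and }\eta .
\end{equation}

\emph{Sufficiency.} If $v$ or $\bar p$ lies in $\{0,1\}$, all sets of size $k$ have the same utility. Otherwise, we compare the main terms of \eqref{eq:lln} for $S$ and a top set $T$. If $\kappa_S\ge0$, then (i) and \eqref{eq:reflect} show that the term for $T$ is at least that for $S$. If $\kappa_S<0$, apply (ii) with $x=-\kappa_S$, and then (i) with $\rho(v)x\le\kappa_T$. Hence $R_n\to0$.

\emph{Necessity.} Suppose that $R_n\to0$. Fix $v,p\in(0,1)$ and let $k=\lfloor vn\rfloor$.

For (i), let $vp\le u'<u\le\min(v,p)$. Give $k$ instances probability $u/v$ and the others probability $(p-u)/(1-v)$. Then $\bar p\to p$, and the expected true positive fraction of the top set tends to $u$. The average of this fraction over all sets of size $k$ tends to $vp$, and a single exchange changes it by at most $1/n$. So along some sequence of sets it tends to $u'$. Now \eqref{eq:lln} gives $\Phi(u',v,p)\le\Phi(u,v,p)$.

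For (ii), give a set $S$ of size $k$ probability $p-x/v$, and give its complement probability $p+x/(1-v)$. The expected true positive fraction of $S$ tends to $vp-x$. That of a top set tends to $v(p+x/(1-v))$ if $v\le\frac12$, and to $p-(1-v)(p-x/v)$ if $v>\frac12$. In both cases the limit is $vp+\rho(v)x$, and \eqref{eq:lln} gives (ii). \qed

\subsection{Proof of Theorem~\ref{thm:main2}}\label{app:main2}

Assume $0<k<n$. For $x\in[0,1]^{k-1}$ and $z\in[0,1]^{n-k-1}$, let $G(x,z)=\E\,d_k(A,B)$, where $A$ and $B$ are independent sums of independent Bernoulli variables with parameters $x$ and $z$. The function $G$ is symmetric in the coordinates of $x$ and in those of $z$.

\emph{Claim.} If $G(x,z)\ge0$, $x'\ge x$ and $z'\le z$, then $G(x',z')\ge0$. If also \eqref{eq:gain} is strict and $(x',z')\ne(x,z)$, then $G(x',z')>0$.

It suffices to change one coordinate at a time. As a function of a coordinate $q$ of $x$, we have $G=(1-q)G_0+qG_1$. Taking expectations in \eqref{eq:gain} gives $G_1\ge\lambda G_0$. Now
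\[
\frac{G}{1-q+\lambda q}=G_0+\frac{q}{1-q+\lambda q}\,(G_1-\lambda G_0).
\]
The denominator is positive. The right side is nondecreasing in $q$, and strictly increasing if \eqref{eq:gain} is strict. For a coordinate $z_h$, the same argument applies with $q=1-z_h$ and with $\mu$ in place of $\lambda$. This proves the claim.

Let $S$ be a maximizer at budget $k$ that is neither a top set nor a bottom set. Let $i,i'$ have the smallest and largest probability in $S$, and let $j,j'$ have the largest and smallest probability in $S^c$. Then
\begin{equation}\label{eq:cross}
\eta_i<\eta_j,\qquad\eta_{j'}<\eta_{i'} .
\end{equation}
Put $G^+=G(\eta_{S-i},\eta_{S^c-j})$ and $G^-=G(\eta_{S-i'},\eta_{S^c-j'})$. By \eqref{eq:swap} and the optimality of $S$, we have $G^+\le0\le G^-$. After reordering coordinates, $\eta_{S-i}\ge\eta_{S-i'}$ and $\eta_{S^c-j}\le\eta_{S^c-j'}$. The claim therefore gives $G^+\ge0$, so $G^+=0$.

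It follows that $S-i+j$ is also a maximizer, and it has a larger sum of probabilities. Hence a maximizer with the largest such sum is a top set or a bottom set.

Suppose now that \eqref{eq:gain} is strict. By \eqref{eq:cross}, we cannot have both $\eta_i=\eta_{i'}$ and $\eta_j=\eta_{j'}$. So the arguments of $G^+$ and $G^-$ differ, and the claim gives $G^+>0$, a contradiction. Thus every maximizer is a top set or a bottom set.

Finally, if $\Psi$ is gain monotonic at every budget, some global maximizer is a top set or a bottom set. In the second case, flip invariance makes its complement a top set with the same utility. \qed

\subsection{Proof of Theorem~\ref{thm:main3}}\label{app:main3}

\paragraph{Part (a).}
Suppose that covering fails at $\eta$ and $S$, with $\eta$ sorted. Represent each rule by the initial or final segment $T\subseteq[n]$ that it selects. Then $F_T(\eta):=\U(S;\eta)-\U(T;\eta)>0$ for each of the $r$ sets $T$.

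These segments cut $[n]$ into at most $r+1$ consecutive zones. At each cut, choose a threshold between the two adjacent probabilities. Assign to each zone the closed interval between its two thresholds, using $1$ and $0$ at the ends. Let $\mathcal B$ be the box in which each coordinate ranges over the interval of its zone. Throughout $\mathcal B$, each $T$ remains a valid output of its rule.

Split each zone into two blocks according to membership in $S$. Each $F_T$ is multi-affine and is symmetric within each block. On the nonempty compact set
\[
\mathcal K=\{\eta'\in\mathcal B:\ F_T(\eta')=F_T(\eta)\text{ for all }T\},
\]
choose $\eta'$ to maximize $\sum_{\text{blocks }J}\big\|\prod_{i\in J}(z-\eta'_i)\big\|^2$, where the norm is the Euclidean norm of the coefficients.

Suppose that some block has $r+1$ coordinates with distinct values in the interior of its interval. Let $Q$ be the monic polynomial with these roots, so that the polynomial of the block is $QW$ for a monic $W$. With all other coordinates fixed, each $F_T$ is symmetric and multi-affine in these roots. It is therefore an affine function of the $r+1$ non-leading coefficients of $Q$. Since there are only $r$ such functions, some nonzero polynomial $N$ of degree at most $r$ is annihilated by all their linear parts.

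For small $\epsilon>0$, both $Q\pm\epsilon N$ have $r+1$ simple real roots in the interior of the interval. They therefore give points of $\mathcal K$. But
\[
\|(Q+\epsilon N)W\|^2+\|(Q-\epsilon N)W\|^2>2\|QW\|^2,
\]
which contradicts the choice of $\eta'$. So each block has at most $r$ distinct interior values. Counting the thresholds as well, covering fails at a vector with at most $2(r+1)r+r$ distinct values in $(0,1)$.

To decide covering, let $q=2r^2+3r+2$ and introduce unknowns $1\ge t_1\ge\dots\ge t_q\ge0$. Enumerate how many instances inside and outside $S$ take each value; there are at most $(n+1)^{2q}$ choices. For each choice, the conditions $F_T>0$ are polynomial inequalities of degree at most $n$ in $q$ variables. For fixed $r$ they can be written down, and tested, in polynomial time.

\paragraph{Part (b).}
Take a 3-CNF formula with $N\ge1$ variables and $M\ge1$ clauses, and put $n=3N+M$. Give the $i$th variable the index $3i-2$ and its negation the index $3i$. Let $K=256$, let $e_j$ be the $j$th elementary symmetric polynomial, and put
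\[
E_j(\eta)=K^{3j(j+1)/2}e_j(\eta).
\]
Consider the following $N+M$ functions $\ell(\eta)$:
\[
E_{3i-1}-3\quad\text{for each variable }i,\qquad
K^2-1-\sum_{j\in C}E_j\quad\text{for each clause }C,
\]
where a clause is identified with the set of indices of its literals.

\emph{If the formula is satisfiable, then all $\ell\le-1$ at some strictly decreasing $\eta$.}
Fix a satisfying assignment. Let $\sigma_j=1$ if $j$ is the index of a true literal, and let $\sigma_j=0$ for all other $j\ge0$. Literal indices at distance two are complementary, so $\sigma_{j-1}+\sigma_{j+1}\le1$. Put $w_j=3j-2(\sigma_j-\sigma_{j-1})$ and $\eta_j=K^{-w_j}$. Then $w_1\ge1$ and
\[
w_{j+1}-w_j=3-2(\sigma_{j-1}+\sigma_{j+1})+4\sigma_j\ge1 .
\]
For $i_1<\dots<i_j$, the offsets $i_h-h$ form a partition of some integer $m\ge0$, and $\eta_{i_1}\cdots\eta_{i_j}\le K^{-m}\eta_1\cdots\eta_j$. There are at most $2^m$ partitions of $m$, and $\sum_m(2/K)^m\le2$. Hence $e_j$ lies between $\eta_1\cdots\eta_j$ and twice that product, which gives
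\[
K^{2\sigma_j}\le E_j\le2K^{2\sigma_j}.
\]
Thus $E_{3i-1}\le2$ for every $i$, and every clause contains an index with $E_j\ge K^2$. So all $\ell\le-1$.

\emph{If the formula is unsatisfiable, then at every $\eta\in[0,1]^n$ some $\ell\ge1$.}
Suppose instead that all $\ell(\eta)<1$. Then $E_{3i-1}<4$, and Newton's inequality $e_{j-1}e_{j+1}\le e_j^2$ gives
\[
E_{3i-2}E_{3i}\le K^3E_{3i-1}^2<16K^3=(K^2/4)^2 .
\]
So the literals with $E_j>K^2/4$ include no complementary pair. Every clause contains such a literal, because $\sum_{j\in C}E_j>K^2-2>3K^2/4$. Setting these literals to true satisfies the formula, a contradiction.

\emph{The table.}
Since $e_j(\eta)=\E\binom{Y([n])}{j}$, each $\ell$ has the form $\E L(Y([n]))$, where $L$ takes integer values of $O(n^2)$ bits. There are $n\ge N+M$ budgets $k\ne1$. Assign one of the functions $L$ to each of them, using every function at least once, and define
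\[
\psi_1(a,b)=-a,\qquad\psi_k(a,b)=2nL_k(a+b)+a\quad(k\ne1).
\]
This table is computable in polynomial time, and all gains at budgets $k\ne1$ equal $1$. A constant may be added to make it nonnegative.

If the formula is satisfiable, take the vector $\eta$ constructed above. Every set of size $k\ne1$ has utility at most $-n<-1$, while $\U(\{i\})=-\eta_i\ge-1$. The unique maximizer is $\{n\}$, which is not a top set. So the PRP fails.

If the formula is unsatisfiable, then at every $\eta$ some budget $k\ne1$ has utility at least $2n$, so no singleton is a maximizer. By \eqref{eq:swap}, every maximizer is a top set, and the strict PRP holds. The same reduction therefore proves both hardness claims. \qed

\subsection{Proofs of Proposition~\ref{prop:convex} and Corollary~\ref{cor:table}}\label{app:convex}

We show that each term contributes a gain that is nondecreasing in $a$ and nonincreasing in $b$. The term $h$ contributes zero. The first three terms contribute
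\[
f_1(a+1)-f_1(a),\qquad f_2(b)-f_2(b+1),\qquad f_3(a-b+1)-f_3(a-b-1),
\]
which have the required monotonicity by convexity.

The fourth term contributes the slope of the chord of $g_1$ over
\[
\Big[\frac{a}{a+b+1},\ \frac{a+1}{a+b+1}\Big].
\]
Both endpoints are nondecreasing in $a$ and nonincreasing in $b$, and the chord slope of a convex function is nondecreasing in each endpoint. The fifth term contributes the same expression for $g_2$, with $(a,b)$ replaced by $(n-k-1-b,\ k-1-a)$. It is therefore also nondecreasing in $a$ and nonincreasing in $b$. This proves the proposition.

All metrics in Table~\ref{tab:new} are flip invariant, and gain monotonicity is vacuous for $k\in\{0,n\}$. For $0<v<1$, the function
\[
g(z)=v\,f\Big(\frac zv\Big)+(1-v)\,f\Big(\frac{1-z}{1-v}\Big)
\]
is convex, and
\[
nI_f=m\,g\Big(\frac am\Big)+(n-m)\,g\Big(1-\frac{n-k-b}{n-m}\Big).
\]
So Proposition~\ref{prop:convex} applies to $I_f$. At a fixed budget, the gain ratio and the negative variation of information are positive multiples of $I$ plus a function of $m$. An impurity gain has the form $f_1(a)+f_2(b)+h(m)$ with $f_1,f_2$ convex. The Rand index and clustering accuracy are convex in $e=k-(a-b)$. Theorem~\ref{thm:main2} now gives the corollary. \qed

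\section{Analysis of the Algorithm}

\subsection{Proof of Theorem~\ref{thm:algo}}\label{app:algo}

Let $A_k=Y([k])$ and $B_k=Y([n]\setminus[k])$. By independence,
\[
W_k(z):=\prod_{i\le k}P_i\prod_{i>k}Q_i=\E\big[\exp(\varepsilon A_k+\delta B_k)\,z^{wn+\alpha A_k+\beta B_k+\gamma k}\big].
\]
Let $L$ be the $\mathcal R$-linear functional with $L(z^j)=h(j-wn)$. The expectation of \eqref{eq:ridge} for the set $[k]$ is $c(k)\,r!\,s!$ times the coefficient of $\varepsilon^r\delta^s$ in $L(W_k)$. It remains to show that $V_k=L(W_k)$.

For an interval $J$ and a polynomial $f$ of degree at most $2w|J|$, define
\[
L_J(f)=L\Big(f\prod_{i<\min J}P_i\prod_{i>\max J}Q_i\Big).
\]
Then $L_{[n]}=L$. If $J$ has left child $J'$ and right child $J''$, then
\[
L_{J'}(f)=L_J(fQ_{J''}),\qquad L_{J''}(f)=L_J(fP_{J'}),
\]
and in both cases the argument of $L_J$ has degree at most $2w|J|$. By induction, the arrays in Algorithm~\ref{alg:fast} satisfy $L_J[j]=L_J(z^j)$. At the leaves, $L_{\{k\}}(P_k)=L(W_k)$ and $L_{\{1\}}(Q_1)=L(W_0)$, as required.

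At a node $J$, lines 2, 5 and 6 are convolutions of length $O(|J|)$, after reversing one array in the last two cases. The ring $\mathcal R$ has fixed dimension, so the fast Fourier transform computes them in $O(|J|\log|J|)$ operations. Each of the $O(\log n)$ levels of the tree thus costs $O(n\log n)$. Sorting the probabilities, adding the terms and choosing the best $k$ fit within the same bound of $O(n\log^2n)$. \qed

\end{document}
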